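\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\II}[1]{\mathbb{I}_{\left\{#1\right\}}}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ph}{\varphi}

\title{A Friendship Paradox for Global Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a standard way of seeding a cascade in an unknown network: ask a random
person to name a friend, and seed the friend. The friendship paradox guarantees
that this does not lower the expected degree of the seed, but it says nothing
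about the size of the cascade. We determine the worst-case effect of this local
step on global influence in the undirected independent cascade model. If all
transmission probabilities are at most $p$, then on every network a random friend
is at least $1-O(p^{2/3})$ times as influential as a random person. The exponent
$2/3$ is optimal, so the exact paradox is false for influence. We also give a
guarantee for many seeds. The results need no assumption on the structure of the
network and hold below, at and above the phase transition. In contrast, choosing
the seed by its degree can be worse than uniform seeding by an arbitrarily large
factor.
\end{abstract}

\section{Introduction}
Choosing good seeds without a map of the social network is a basic problem in
public health and marketing. One of the best-known solutions is \emph{one-hop
seeding}, also called friendship nomination: sample people uniformly, let each of
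them name a random friend, and seed the friends. The same sampling rule has been
proposed for immunization \cite{CHB03} and for outbreak detection \cite{CF10},
and it has been tested in large field experiments \cite{Kim15,AC24}. See
\cite{CEU22,LJ26} for accounts of this literature.

The usual justification is the friendship paradox \cite{Feld91,CR16,KKF24}: on
every graph, the nominated friend has at least the expected degree of a uniformly
chosen node. However, the aim of seeding is a large cascade, and the size of a
cascade depends on the entire network. Specifically, suppose that every link
transmits independently, so that a seed reaches its connected component in a
random graph. Let $U_k$ be the expected number of nodes reached by $k$ uniform
seeds, and let $F_k$ be the same quantity for $k$ nominated friends. The question
left open by the paradox is whether $F_k\ge U_k$ on every network and, if not, how
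much can be lost. To our knowledge, this has been open even for $k=1$.

Our starting point is an idea of Olkhovskaya, Neu and Lugosi \cite{ONL18}. They
used the fixed-point equations of a Poisson branching process to convert
comparisons of degrees into comparisons of influence. In Chung--Lu graphs and in
certain stochastic block models, this shows that a node of largest expected degree
is also most influential, and they built a bandit algorithm on that fact. Such a
node-by-node statement fails on general networks. We show that the same equations,
averaged over the two ends of each link, give a comparison that needs no
structural assumption. We then bound the error made by using these equations on an
arbitrary finite network, which may be far from any tree.

Our main result answers the question for one seed. With transmission probability
$p$ on every link,
\[
\sup_{\text{graphs}}\pa{1-\frac{F_1}{U_1}}=\Theta\bigl(p^{2/3}\bigr)
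\qquad\text{as } p\to0 .
\]
Thus friends can be less influential than random people, but only by a vanishing
fraction, whereas they can be more influential by a factor approaching $1/p$. For
every value of $p$ we have $F_1\ge U_1/4$. The upper bound on the loss allows
unequal probabilities. It extends to $k$ seeds among $n$ nodes with a further
relative loss of $O(\sqrt{k/n})$, provided that expected degrees are bounded away
from zero. Some such proviso is necessary.

The closest earlier results concern linear measures of centrality. Higham
\cite{Hig19} proved a paradox for eigenvector centrality when the friend is an
endpoint of a uniformly chosen edge. Hazra and Verbitskiy \cite{HV25} treated the
sampling rule studied here, for eigenvector, walk-count, Katz and PageRank
centralities; see also \cite{BCH26}. Katz centrality is the mean total progeny of
a subcritical branching process, so their result applies to cascades when that
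approximation is accurate. It does not cover cascades that saturate or that
revisit the same neighborhoods. On the side of seeding, Lattanzi and Singer
\cite{LS15} quantified the gain in degree in power-law models, and Kumar and
Sudhir \cite{KS25} evaluated the rule by simulating a fitted diffusion model.
Guarantees relative to the optimal seed set are known for uniform seeding with
extra seeds in random graphs \cite{AMS18}, and for algorithms that explore more of
the network \cite{EEMR22,LNO21}. The only earlier comparison of $F_1$ and $U_1$
that we know to hold on all graphs is the elementary bound $F_1\ge pU_1$, which
degenerates exactly where ours tends to one.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:local} states the two
inequalities that link a local step to global influence, and
Section~\ref{sec:alg} gives the resulting guarantees and the matching examples.
Section~\ref{sec:analysis} explains how the proofs fit together, and
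Section~\ref{sec:disc} comments on the results. The appendices contain the
remaining proofs.

\section{Preliminaries}\label{sec:prelim}
A \emph{network} is a set $V$ of $n$ nodes with transmission probabilities
$p_{uv}=p_{vu}\in[0,1)$, where $p_{vv}=0$. We work with the \emph{rates}
$a_{uv}=-\log(1-p_{uv})$. Let $G$ be the random multigraph in which each pair
$\{u,v\}$ is joined by an independent Poisson number of edges with mean $a_{uv}$.
Then $u$ and $v$ are adjacent with probability $p_{uv}$. We assume that every
expected degree $\mu_v=\sum_u a_{uv}$ is positive. The vertex set of the component
of $v$ in $G$ is denoted by $C_v$, and $c_v=\E|C_v|$ is the \emph{influence} of
$v$. Seeding with budget $k$ proceeds as follows:
\begin{enumerate}
\item $k$ respondents are drawn from $V$, independently and uniformly;
\item each respondent $v$ independently names a friend, who is $u$ with
probability $a_{uv}/\mu_v$;
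\item either the respondents or their friends are taken as the seed set $S$;
\item $G$ is drawn independently, and the cascade reaches $\bigcup_{s\in S}C_s$.
\end{enumerate}
The expected number of nodes reached is $U_k$ if the respondents are seeded and
$F_k$ if the friends are. In particular,
\[
U_1=\frac1n\sum_v c_v,\qquad F_1=\frac1n\sum_v f_v,
\qquad\text{where}\quad f_v=\frac1{\mu_v}\sum_u a_{uv}c_u .
\]
Except where stated otherwise, we use the following normalization.
\begin{assumption}\label{ass:rate}
All rates are at most $a$, where $0<a\le1$.
\end{assumption}
Our bounds are expressed through
\begin{equation}\label{eq:delta}
\delta=\min\bigl\{4\sqrt a+2a,\ 60\,a^{2/3}\bigr\}.
\end{equation}
The first expression is better for moderate $a$, and the second has the optimal
order. Two special cases of the model are of particular interest.

\subsection{Homogeneous cascades}
Fix a graph without isolated nodes, and let $p_{uv}=p$ on its edges and
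$p_{uv}=0$ elsewhere. The reached set then has the law of the independent cascade
model \cite{KKT03} on that graph. The named friend is a uniformly chosen neighbor,
and $a=p+O(p^2)$.

\subsection{Inhomogeneous random graphs}
In the sparse models of \cite{ONL18}, which belong to the framework of
\cite{BJR07}, all probabilities are $O(1/n)$, so that $\delta=O(n^{-2/3})$. A
\emph{stochastic block model} has communities of fixed proportions $\alpha_i>0$
and probabilities $K_{ij}/n$ between communities $i$ and $j$, where $K$ is
symmetric with positive entries. It is subcritical or supercritical according to
whether the largest eigenvalue of $K\,\mathrm{diag}(\alpha)$ is below or above
one.

\section{From a local step to global influence}\label{sec:local}
We first describe the mechanism for a branching process. Put
\[
\ph(x)=1-e^{-x},\qquad h(x)=\frac{\ph(x)}x=\int_0^1e^{-\lambda x}\,d\lambda .
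\]
The survival probabilities studied in \cite{ONL18} satisfy $\rho_v=\ph(x_v)$ with
$x_v=\sum_ua_{uv}\rho_u$. Suppose that they are positive. The friend of $v$ has
mean survival probability $\bar\rho_v=x_v/\mu_v$. Since $\rho_v=x_vh(x_v)$,
\begin{equation}\label{eq:model}
\sum_v\pa{\frac{\rho_v^2}{\bar\rho_v}-\rho_v}
=\sum_v\sum_u a_{uv}(\rho_v-\rho_u)h(x_v)
=\sum_{\{u,v\}}a_{uv}(\rho_v-\rho_u)\bigl(h(x_v)-h(x_u)\bigr)\le0,
\end{equation}
because $\ph$ increases and $h$ decreases. The Cauchy--Schwarz inequality now
gives $\sum_v\bar\rho_v\ge\sum_v\rho_v$. A similar harmonic-mean step is used for
eigenvectors in \cite{HV25}.

On a general network, connection probabilities need not satisfy the fixed-point
equation even approximately. Nevertheless, the conclusion of \eqref{eq:model}
survives. Write $\rho^w_v=\PP{v\in C_w}$ and
$\bar\rho^w_v=\mu_v^{-1}\sum_ua_{uv}\rho^w_u$, and read $0/0$ as $0$.

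\begin{proposition}\label{prop:source}
For every network and every source $w\in V$,
\[
\sum_{v\ne w}\frac{(\rho^w_v)^2}{\bar\rho^w_v}\le(1+\delta)\sum_{v\ne w}\rho^w_v,
\qquad\text{and hence}\qquad
\sum_{v\ne w}\bar\rho^w_v\ge\frac1{1+\delta}\sum_{v\ne w}\rho^w_v .
\]
\end{proposition}

This is a guarantee for friends used as sensors. Wherever an outbreak starts, the
friend of a random respondent other than the source is almost at least as likely
to be reached as the respondent. Summing over $w$ gives
$F_1\ge(U_1-1)/(1+\delta)$, which is weak when cascades are small. The next result
removes the additive loss.

\begin{proposition}\label{prop:influence}
For every network, $\displaystyle\sum_v\frac{c_v^2}{f_v}\le(1+\delta)\sum_vc_v$.
\end{proposition}

The proofs are in Appendices~\ref{app:source} and~\ref{app:influence}. Both
replace $x_v$ by a random field for which the fixed-point relation is exact. This
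field is introduced in Appendix~\ref{app:cavity}.

\section{Seeding rule and main results}\label{sec:alg}
Algorithm~\ref{alg:onehop} implements the nomination step using only observations
of immediate neighbors. Given that $v$ has an edge, a uniformly chosen one leads to
$u$ with probability $a_{uv}/\mu_v$, so the rates need not be known.

\begin{algorithm}[ht]
\caption{One-hop seeding}\label{alg:onehop}
\textbf{Parameter:} a budget $k$.\\
\textbf{For} $i=1,\dots,k$, \textbf{repeat}
\begin{enumerate}
\item Draw a node $v$ uniformly from $V$.
\item Look at the edges at $v$ in independent copies of $G$ until there is at
least one.
\item Pick one of these edges uniformly and seed its other endpoint.
\end{enumerate}
\end{algorithm}

We begin with a single seed.

\begin{theorem}\label{thm:one}
On every network, one-hop seeding satisfies both
\[
F_1\ge\frac{U_1}{1+\delta}
\qquad\text{and}\qquad
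F_1\ge(1-\delta)U_1+\frac1n\sum_v\frac{(f_v-c_v)^2}{f_v}.
\]
For homogeneous cascades, $F_1\ge U_1/4$ for every $p\in(0,1)$, with or without
Assumption~\ref{ass:rate}.
\end{theorem}

With several seeds, many respondents may name the same hub, and the cascades of
different friends may overlap. The next theorem bounds the cost of both effects.

\begin{theorem}\label{thm:many}
Fix $\tau\in(0,1/2]$, and let $\theta$ be the fraction of nodes with $\mu_v<\tau$.
On every network and for every $k\ge1$,
\[
F_k\ge\pa{1-3\delta-\frac6\tau\sqrt{\frac kn}}U_k-3\theta k .
\]
\end{theorem}

In particular, $F_k\ge(1-o(1))U_k$ whenever $a\to0$, $k=o(n)$ and the expected
degrees are bounded away from zero. Our last result shows that the loss in
Theorem~\ref{thm:one} has the right order. It also shows that no such guarantee
follows from having a high degree.

\begin{theorem}\label{thm:lower}
Consider homogeneous cascades.
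\begin{enumerate}
\item There are constants $\varepsilon_0,p_0>0$ such that, for every $p\le p_0$,
some connected graph has $F_1\le(1-\varepsilon_0p^{2/3})U_1$.
\item For all $p\in(0,1)$ and $\varepsilon>0$, there is a graph on which every node
of maximum degree has influence at most $\varepsilon U_1$, and a node drawn with
probability proportional to its degree has expected influence at most
$\varepsilon U_1$.
\end{enumerate}
\end{theorem}

\section{Analysis}\label{sec:analysis}
The symmetrization in \eqref{eq:model} treats the two ends of a link as if neither
affected the surroundings of the other. On a general network this fails when one
end can only be reached through the other. For a source $w$, a node $v\ne w$ and a
node $u\ne v$, write $u\prec_wv$ if $v\in C_w$ and every path from $w$ to $v$ in
$G$ contains $u$. We then call $u$ a \emph{separator} of $v$. The case $u=w$ is
allowed. Appendix~\ref{app:cavity} shows that the error on the link $\{u,v\}$ is
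governed by $\PP{u\prec_wv}$ and $\PP{v\prec_wu}$. Everything therefore rests on
the following estimate, in which the sums run over ordered pairs.

\begin{theorem}[Few neighbors are separators]\label{thm:sep}
For every network, every $w\in V$ and all weights $\kappa_v\ge0$,
\begin{align}
\sum_{u,v}a_{uv}\min\{\kappa_u,\kappa_v\}\,\PP{u\prec_wv}
&\le(2\sqrt a+a)\sum_{v\ne w}\kappa_v\rho^w_v,\label{eq:sep1}\\
\sum_{u,v}a_{uv}\,\PP{u\prec_wv}&\le14\,a^{2/3}(c_w-1).\label{eq:sep2}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:sep}. Adding an edge from a separator $u$ to $v$
closes a cycle, and we classify the pair by the number of nodes that this cycle can
claim for itself. At a scale $M$, the cycles that claim more than $M$ nodes number
$O(|C_w|/M)$. The remaining pairs have total rate about $a\sqrt M$ per node,
because a long chain of separators tends to carry large side branches. The two
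terms balance at $M\approx a^{-2/3}$.

Theorems~\ref{thm:many} and~\ref{thm:lower} are proved in
Appendices~\ref{app:many} and~\ref{app:lower}. Here we derive
Theorem~\ref{thm:one} from Proposition~\ref{prop:influence}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By the Cauchy--Schwarz inequality and Proposition~\ref{prop:influence},
\[
\Bigl(\sum_vc_v\Bigr)^2\le\sum_vf_v\sum_v\frac{c_v^2}{f_v}
\le(1+\delta)\sum_vf_v\sum_vc_v ,
\]
which is the first bound. The second follows by summing the identity
$f_v=2c_v-c_v^2/f_v+(f_v-c_v)^2/f_v$.

Now consider a homogeneous cascade. If $p\le1/4$, we may take $a=\log(4/3)$, which
gives $\delta<3$. For larger $p$, let $u$ and $v$ be neighbors in the underlying
graph. With probability $p$ they are adjacent in $G$. On that event $C_u=C_v$, and
conditioning on it can only increase $\E|C_v|$. Hence $c_u\ge pc_v$, and
$F_1\ge pU_1\ge U_1/4$.
\end{proof}

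\section{Discussion}\label{sec:disc}
We close with some consequences of the bounds and some of their limits.

\paragraph{When friends are strictly better.}
On a large star, $F_1/U_1$ tends to $1/p$. More generally, the second bound of
Theorem~\ref{thm:one} gives a gain whenever influence varies noticeably between
nodes and their friends. Consider a subcritical or supercritical block model, and
put $A=K\,\mathrm{diag}(\alpha)$. After normalization, the influences of the
communities converge to the positive solution $x$ of $x=\mathbf 1+Ax$ or of
$x=\mathbf 1-e^{-Ax}$, respectively \cite{BJR07,ONL18}. The gain term is of order
$U_1$ unless $x_i=(Ax)_i/(A\mathbf 1)_i$ for all $i$. In that case $x$ is constant
by the maximum principle, and then so is $A\mathbf 1$. Thus $\liminf F_1/U_1>1$
unless all communities have the same limiting expected degree.

\paragraph{Dependence on the budget.}
The additive term in Theorem~\ref{thm:many} cannot simply be dropped. On a star
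with $k=\lceil\sqrt p\,n\rceil$, we have $F_k\le2+pn$ and
$U_k\ge(1-e^{-\sqrt p})n$. The ratio is $O(\sqrt p)$ for large $n$, although
$\delta$ and $k/n$ both vanish with $p$. Here the leaves are worth seeding because
no cascade is likely to reach them.

\paragraph{Sharpness.}
The order $p^{2/3}$ is exact. The extremal examples are built from cliques in the
critical window of the Erd\H os--R\'enyi graph. We have not optimized the
constants, and we do not know the best replacement for $1/4$. We also do not know
whether $\sqrt{k/n}$ in Theorem~\ref{thm:many} can be improved to $k/n$.

\paragraph{Scope of the model.}
The proofs use that transmissions are symmetric and independent, and that people
name their friends in proportion to the rates of contact. They make no claim about
directed networks, about contagions that need several exposures, or about cascades
stopped at a deadline.

\appendix

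\section{Cavity fields}\label{app:cavity}
Deleting a node in order to study its exposure is the standard cavity construction
of message passing, which gives one-sided bounds on general graphs
\cite{KN10,WBS16}. We keep the exposure as a random variable instead of passing to
its mean.

Fix a source $w$, which we drop from the notation. For $v\ne w$, let $I_{uv}$
indicate that $u$ is connected to $w$ in $G-v$, and put
\[
X_v=\sum_{u\ne v}a_{uv}I_{uv},\qquad m_v=\EE{\ph(X_v)h(X_v)} .
\]
The edges at $v$ are independent of $G-v$, so $\rho_v=\E\ph(X_v)$.

For $u\notin\{v,w\}$, let $X_{uv}$ be the value of $X_v$ in the graph $G-u$, and
let $X_{wv}=0$. Put $t_{uv}=\ph(X_{uv})$, and also $t_{vw}=1$. For all $v\ne w$ and
$u\ne v$, both $t_{uv}$ and $t_{vu}$ are functions of $G-u-v$, and
\begin{equation}\label{eq:cav}
\EE{I_{uv}\mid G-u-v}=t_{vu},\qquad \PP{u\prec v}=\rho_v-\E t_{uv}.
\end{equation}
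The second identity holds because $\E t_{uv}$ is the probability that some path
from $w$ to $v$ avoids $u$. Moreover $X_{uv}\le X_v$, with equality when
$I_{uv}=0$.

Finally, define $\psi(t)=\int_0^1\bigl(1-(1-t)^\lambda\bigr)d\lambda$ for
$t\in[0,1]$. This function is increasing and convex, $\psi(0)=0$, and
$h(x)=1-\psi(\ph(x))$.

\begin{lemma}\label{lem:cavity}
For every $v\ne w$,
\begin{align}
&\rho_v\le\mu_v\bar\rho_v\qquad\text{and}\qquad
\rho_v^2\le m_v\,\mu_v\bar\rho_v,\label{eq:cs}\\
&m_v\le\rho_v-\EE{t_{uv}\psi(t_{uv})}\qquad\text{for each }u\ne v,
\label{eq:mupper}\\
&\mu_vm_v-\rho_v\le\sum_{u\ne v}a_{uv}
\pa{\EE{(t_{uv}-t_{vu})\bigl(1-\psi(t_{uv})\bigr)}+\tfrac32\PP{u\prec v}}.
\label{eq:edge}
\end{align}
\end{lemma}

\begin{proof}
We have $\E X_v\le\sum_ua_{uv}\rho_u=\mu_v\bar\rho_v$. The first part of
\eqref{eq:cs} follows from $\ph(x)\le x$. The second follows from
$\ph(x)^2=x\cdot\ph(x)h(x)$ and the Cauchy--Schwarz inequality. For
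\eqref{eq:mupper}, write $m_v=\rho_v-\EE{\ph(X_v)\psi(\ph(X_v))}$ and use
$\ph(X_v)\ge t_{uv}$.

For \eqref{eq:edge}, the identity $\ph(X_v)=\sum_ua_{uv}I_{uv}h(X_v)$ gives
\[
\mu_vm_v-\rho_v=\sum_{u\ne v}a_{uv}\,\EE{(\ph(X_v)-I_{uv})h(X_v)} .
\]
We claim that, pointwise,
\[
(\ph(X_v)-I_{uv})h(X_v)\le(\ph(X_{uv})-I_{uv})h(X_{uv})
+\tfrac32\bigl(\ph(X_v)-\ph(X_{uv})\bigr).
\]
If $I_{uv}=0$, the two sides are equal. If $I_{uv}=1$, the claim holds because
$(\ph(x)-1)h(x)=-\int_1^2e^{-\lambda x}d\lambda$ has derivative
$\int_1^2\lambda e^{-\lambda x}d\lambda\le\frac32\ph'(x)$. Taking expectations and
using \eqref{eq:cav} proves \eqref{eq:edge}.
\end{proof}

\section{The proof of Proposition~\ref{prop:source}}\label{app:source}
By \eqref{eq:cs}, $\rho_v^2/\bar\rho_v\le\mu_vm_v$. Sum \eqref{eq:edge} over
$v\ne w$ and consider the expectations on the right. Those with $u=w$ equal $-1$.
For $u,v\ne w$, the two orientations of the pair add up to
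\[
-\EE{(t_{uv}-t_{vu})\bigl(\psi(t_{uv})-\psi(t_{vu})\bigr)}\le0 .
\]
Therefore
\[
\sum_{v\ne w}\pa{\frac{\rho_v^2}{\bar\rho_v}-\rho_v}
\le\frac32\sum_{u,v}a_{uv}\PP{u\prec v}\le\delta\sum_{v\ne w}\rho_v ,
\]
by Theorem~\ref{thm:sep} with $\kappa\equiv1$. The second statement follows from
the Cauchy--Schwarz inequality. \qed

\section{The proof of Proposition~\ref{prop:influence}}\label{app:influence}
We sum Lemma~\ref{lem:cavity} over the sources, with weights that account for the
seed itself. Restoring the superscript $w$, define
\[
y_v=c_v-1=\sum_{w\ne v}\rho^w_v>0,\qquad
\kappa_v=\frac{c_v}{y_v}=1+\frac1{y_v},\qquad
M_v=\sum_{w\ne v}m^w_v,\qquad
\pi_{uv}=\sum_{w\ne v}\PP{u\prec_wv}.
\]
For a fixed pair $u\ne v$, abbreviate $t=t^w_{uv}$ and $s=t^w_{vu}$, and write
$\av{Z}=\sum_{w\notin\{u,v\}}\E Z$. By \eqref{eq:cav},
\begin{equation}\label{eq:means}
\av t=y_v-\pi_{uv},\qquad\av s=y_u-\pi_{vu}.
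\end{equation}

\paragraph{Step 1: reduction to single links.}
By \eqref{eq:cs} and the Cauchy--Schwarz inequality over $w$, we have
$y_v^2\le M_v\mu_vf_v$. Since $\kappa_v^2=\kappa_v+\kappa_v/y_v$,
\[
\frac{c_v^2}{f_v}-c_v\le\kappa_v^2\mu_vM_v-\kappa_vy_v
=\kappa_v(\mu_vM_v-y_v)+\kappa_v\sum_{u\ne v}a_{uv}\frac{M_v}{y_v}.
\]
Sum \eqref{eq:edge} and \eqref{eq:mupper} over $w\ne v$. In \eqref{eq:edge}, the
expectation with $w=u$ equals $-1$. We obtain
\[
\mu_vM_v-y_v\le\sum_{u\ne v}a_{uv}
\pa{-1+\av{(t-s)(1-\psi(t))}+\tfrac32\pi_{uv}},
\qquad
\frac{M_v}{y_v}\le1-(\kappa_v-1)\av{t\psi(t)} .
\]
Together with \eqref{eq:means}, this gives
\begin{equation}\label{eq:reduce}
\frac{c_v^2}{f_v}-c_v\le\sum_{u\ne v}a_{uv}(L_{uv}-R_{uv}),
\end{equation}
where
\[
L_{uv}=\kappa_v\pa{y_v-y_u+\pi_{vu}+\tfrac12\pi_{uv}},\qquad
R_{uv}=\av{\kappa_v(\kappa_vt-s)\psi(t)} .
\]

\paragraph{Step 2: the nonlinear terms.}
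We show that $R_{uv}+R_{vu}\ge0$, by proving that
\[
\kappa_v(\kappa_vt-s)\psi(t)+\kappa_u(\kappa_us-t)\psi(s)\ge0
\qquad\text{for all }s,t\in[0,1].
\]
By symmetry we may assume that $s\ge t$. Then $\kappa_us-t\ge0$, which settles the
case $t=0$. If $t>0$, convexity gives $\psi(s)\ge s\psi(t)/t$, so the expression is
at least
\[
\frac{\psi(t)}t\pa{\kappa_v^2t^2+\kappa_u^2s^2-(\kappa_u+\kappa_v)st}
\ge s\psi(t)\pa{2\kappa_u\kappa_v-\kappa_u-\kappa_v}\ge0 .
\]

\paragraph{Step 3: the linear terms.}
Assume that $y_v\le y_u$, so that $\kappa_u\le\kappa_v$. Put $g=y_u-y_v$ and
$q=\pi_{vu}+\pi_{uv}/2$. Since $\kappa_v-\kappa_u=g/(y_uy_v)$,
\[
L_{uv}+L_{vu}=\tfrac32\kappa_u(\pi_{uv}+\pi_{vu})+\frac{g(q-g)}{y_uy_v}.
\]
Clearly $\pi_{uv}\le y_v$. If $v\prec_wu$, then $u\in C_v$ and
$w\in C_v\setminus\{u\}$, so $\pi_{vu}\le y_v$ as well. Thus
$g(q-g)\le q^2/4\le\frac38qy_v$. As $1/y_u\le\kappa_u$, we conclude that
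\[
L_{uv}+L_{vu}\le2\min\{\kappa_u,\kappa_v\}(\pi_{uv}+\pi_{vu}).
\]

\paragraph{Step 4: summation.}
Summing \eqref{eq:reduce} and using Steps~2 and~3 yields
\[
\sum_v\pa{\frac{c_v^2}{f_v}-c_v}\le2\Pi,\qquad\text{where}\quad
\Pi=\sum_{u,v}a_{uv}\min\{\kappa_u,\kappa_v\}\pi_{uv}.
\]
Summing \eqref{eq:sep1} over $w$ gives
$\Pi\le(2\sqrt a+a)\sum_v\kappa_vy_v=(2\sqrt a+a)\sum_vc_v$.

For the second bound we use the van den Berg--Kesten inequality \cite{BK85}: the
probability that two increasing events occur on disjoint sets of independent edges
is at most the product of their probabilities. If $u\prec_wv$, there are
edge-disjoint paths from $w$ to $u$ and from $u$ to $v$. Hence
$\pi_{uv}\le c_u\rho^u_v$. If $y_u\ge1$, then $\kappa_u\le2$. If $y_u<1$, then
$\kappa_v\pi_{uv}\le\pi_{uv}+2\rho^u_v/y_v$. Since $\sum_{u\ne v}\rho^u_v=y_v$,
inequality \eqref{eq:sep2} gives
\[
\Pi\le2\sum_{u,v}a_{uv}\pi_{uv}+2an
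\le28a^{2/3}\sum_vy_v+2an\le30a^{2/3}\sum_vc_v .
\]
The two bounds together show that $2\Pi\le\delta\sum_vc_v$. \qed

\section{The proof of Theorem~\ref{thm:sep}}\label{app:sep}
Fix $w$ and write $C=C_w\setminus\{w\}$. We start with some deterministic facts.

If a separator $u$ of $v$ precedes a node $z$ on some path from $w$ to $v$, then
$u\prec z$. Otherwise a path to $z$ that avoids $u$ could be continued to $v$.
Hence the separators of $v$ appear in the same order on all such paths. We call the
last one the \emph{parent} of $v$.

A \emph{branch at} $z\in C_w$ is the vertex set of a component of $G-z$ that lies
in $C$. The union of the branches at $z$ is $D_z=\{v:z\prec v\}$. Suppose that a
branch $A$ at $u$ and a branch $A'$ at $u'\ne u$ share a node $v$. Then $u$ and
$u'$ are separators of $v$, say with $u\prec u'$. The set $A'\cup\{u'\}$ is
connected, avoids $u$ and contains $v$, so it lies in $A$. In particular,
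\emph{any two branches are nested or disjoint}.

Call a pair $u\prec v$ \emph{remote} if $u$ is not the parent of $v$. In that case,
let $z(u,v)$ be the first separator of $v$ after $u$, and let $K(u,v)$ be the branch
at $z(u,v)$ that contains $v$. The set $K(u,v)$ determines $z(u,v)$, which is its
only outside neighbor. It therefore determines $u$, which is the parent of
$z(u,v)$.

A \emph{shortcut} is an oriented edge $e=(u,v)$ of $G$ such that $u\prec v$ in
$G-e$. Removing a shortcut does not change $C$. A Poisson variable $N$ with mean
$\lambda$ satisfies $\lambda\,\E g(N)=\EE{Ng(N-1)}$. Consequently, for every
function $Z(u,v,G)\ge0$ that vanishes unless $u\prec v$ in $G$,
\begin{equation}\label{eq:mecke}
\sum_{u,v}a_{uv}\,\E Z(u,v,G)=\E\sum_{\text{shortcuts }e=(u,v)}Z(u,v,G-e).
\end{equation}
A shortcut $e=(u,v)$ is remote if its pair is remote in $G-e$. We then write $z_e$
and $K_e$ for $z(u,v)$ and $K(u,v)$, computed in $G-e$. The set $K_e$ is connected
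and avoids $u$, and every edge of $G$ that leaves it, other than $e$, ends at
$z_e$. Let $A_e\supseteq K_e$ be the branch of $G$ at $u$ that contains $v$.

\begin{lemma}[Overlaps of shortcuts]\label{lem:overlap}
Let $e$ and $e'$ denote remote shortcuts.
\begin{enumerate}
\item For each $e$, at most one $e'\ne e$ with the same tail has
$K_e\cap K_{e'}\ne\emptyset$.
\item Let $e=(u,v)$ and $e'=(u',v')$ satisfy $u\ne u'$ and
$K_e\cap K_{e'}\ne\emptyset$. After possibly exchanging them, $A_{e'}$ is a branch
of $G-e$ with $K_{e'}\subseteq A_{e'}\subseteq K_e$. It contains neither $v$ nor any
separator of $v$ in $G-e$ that follows $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, let $e'=(u,v')$ be such a shortcut. Since $e$ is the only edge
between $u$ and $K_e$, we have $v'\notin K_e$. The connected set $K_{e'}$ avoids
$u$, contains $v'$ and meets $K_e$, so it contains $z_e$. Symmetrically,
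$z_{e'}\in K_e$. Thus $e$ and $e'$ are the only edges that leave
$K_e\cup K_{e'}$, and this set equals $A_e$. A third such shortcut would be a third
edge from $u$ to $A_e$, which is impossible.

For the second part, the branches $A_e$ and $A_{e'}$ meet, so we may assume that
$u\prec u'$ in $G$. Take a path from $w$ to $v$ in $G-e$. Its segment from $u$ to
$v$ forms a cycle with $e$. This cycle contains $v$ and all separators of $v$ in
$G-e$ from $u$ onwards, including $z_e$. After $u'$ is deleted, what remains of the
cycle is connected, and $u$ is still connected to $w$. Hence $A_{e'}$ avoids the
cycle. It is connected, avoids $u$ and $z_e$, and meets $K_e$, so it lies in
$K_e$. It contains no endpoint of $e$, so it is also a branch of $G-e$.
\end{proof}

Step~1 below proves \eqref{eq:sep1}, and Steps~2 to~5 prove \eqref{eq:sep2}.

\paragraph{Step 1: the weighted bound.}
Since $\min\{\kappa_u,\kappa_v\}=\int_0^\infty\II{\kappa_u>x}\II{\kappa_v>x}dx$, it
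suffices to treat the case where $\kappa$ is the indicator of a set $W$. For
$u,v\in W$ with $u\prec v$, let $r=r(u,v)$ be the number of separators of $v$ that
lie in $W$ and follow $u$. For any integer $\ell\ge1$,
\[
1\le(1-r/\ell)_++r/\ell .
\]
For a fixed $v$, different separators $u\in W$ have different values of $r$. The
first term therefore contributes at most $\frac12a(\ell+1)\E|W\cap C|$ to the left
side of \eqref{eq:sep1}.

By \eqref{eq:mecke}, the second term contributes $\ell^{-1}\E\sum_er_e$. Here the
sum is over shortcuts with both ends in $W$, and $r_e$ is computed in $G-e$. If
$r_e\ge1$, then $e=(u,v)$ is remote. Let it charge $v$ and the last $r_e-1$
separators of $v$ in $G-e$ that lie in $W$. These $r_e$ nodes follow $z_e$, so they
belong to $W\cap K_e$. By the second part of Lemma~\ref{lem:overlap}, shortcuts
that charge the same node have the same tail. By the first part, there are at most
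two of them. Thus $\sum_er_e\le2|W\cap C|$. For $\ell=\lceil2/\sqrt a\,\rceil$ we
have $\frac12a(\ell+1)+2/\ell\le2\sqrt a+a$, which proves \eqref{eq:sep1}.

\paragraph{Step 2: light pairs.}
Put $y=\E|C|>0$ and $Y=\sum_{u,v}a_{uv}\PP{u\prec v}$. By \eqref{eq:mecke}, $Y$ is
the expected number of shortcuts. Pairs that are not remote contribute at most $ay$
to $Y$.

Fix a real number $M>0$. Call a remote pair $(u,v)$, with $K=K(u,v)$,
\emph{light} if $|K|\le2M$ or if some branch $Q\subseteq K\setminus\{v\}$ has
$|Q|\ge|K|-M$. Call it \emph{heavy} otherwise.

Each branch $K$ arises from at most $\min\{|K|,2M\}$ light pairs. Indeed, $K$
determines $u$, so the claim is clear if $|K|\le2M$. If $|K|>2M$, the branches
$Q\subseteq K$ with $|Q|\ge|K|-M$ intersect pairwise, so they are nested. The node
$v$ must lie outside the smallest of them, which leaves at most $M$ choices.

Let $\gamma(x)=1-e^{-x/M}$. By concavity,
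$\min\{x,2M\}\le2M\gamma(x)/\gamma(2M)\le\frac73M\gamma(x)$. The light pairs
therefore contribute at most
\begin{equation}\label{eq:light}
\tfrac73\,aM\;\E\sum_{\text{branches }K}\gamma(|K|)
\end{equation}
to $Y$.

\paragraph{Step 3: heavy pairs.}
By \eqref{eq:mecke}, their contribution is the expected number of shortcuts $e$
whose pair is heavy in $G-e$. By the first part of Lemma~\ref{lem:overlap}, we can
keep at least half of these shortcuts so that those with a common tail have
disjoint sets $K_e$. Suppose that the sets of two kept shortcuts meet. By the second
part, we may name them so that $K_{e'}\subseteq A_{e'}\subseteq K_e$. Since $e$ is
heavy,
\[
|K_{e'}|\le|A_{e'}|<|K_e|-M .
\]
The kept sets thus form a forest under inclusion. A leaf has more than $2M$
elements, and a set with exactly one child has more than $M$ elements outside that
child. All these groups of elements are disjoint. The sets with two or more children
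are no more numerous than the leaves. So the forest has at most $|C|/M$ members, and
the heavy pairs contribute at most $2y/M$ to $Y$.

\paragraph{Step 4: large branches are rare.}
We bound the expectation in \eqref{eq:light}. The argument is in the spirit of the
ghost-field inequalities of Aizenman and Barsky \cite{AB87}.

A branch $K$ at $z$ is covered by the sets $\{x\}\cup D_x$, where $x$ ranges over
the nodes of $K$ with parent $z$. Each $x\in C$ occurs in this way for exactly one
branch. Since $\gamma$ is increasing and subadditive, with $\gamma(1)\le1/M$,
\begin{equation}\label{eq:telescope}
\sum_{\text{branches }K}\gamma(|K|)\le\frac{|C|}M+\sum_{z\in C}\gamma(|D_z|).
\end{equation}

Fix $z\ne w$. Condition on $G-z$ and on the edges between $z$ and the component of
$w$ in $G-z$. This determines whether $z\in C$; suppose that it is. For each other
component $K$ of $G-z$, let $N_K$ be the number of edges between $z$ and $K$. These
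variables are conditionally independent and Poisson, and $K$ is a branch at $z$
exactly when $N_K\ge1$. Define
\[
S_z=\sum_KN_K\gamma(|K|),\qquad
T_z=1-\prod_K\bigl(1-\gamma(|K|)\bigr)^{N_K}
=\gamma\Bigl(\sum_KN_K|K|\Bigr)\ge\gamma(|D_z|).
\]
Let $\lambda_z$ be the conditional mean of $S_z$. By the Poisson generating
function, the conditional mean of $T_z$ is $\ph(\lambda_z)$.

If $N_K\ge2$, each of the $N_K$ edges is a shortcut with tail $z$. Hence $S_z$ is at
most the sum of $\gamma(|K|)$ over the branches at $z$, plus the number of shortcuts
with tail $z$. Summing over $z\in C$ and using \eqref{eq:telescope} gives
\[
\E\sum_{z\in C}\bigl(\lambda_z-\ph(\lambda_z)\bigr)
=\E\sum_{z\in C}(S_z-T_z)\le Y+\frac yM .
\]
We have $\lambda-\ph(\lambda)\ge\ph(\lambda)^2/2$, because
$-\log(1-t)-t\ge t^2/2$. By the Cauchy--Schwarz inequality,
\[
\E\sum_{z\in C}\gamma(|D_z|)\le\E\sum_{z\in C}\ph(\lambda_z)
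\le\sqrt{2y\,(Y+y/M)} .
\]
A second use of \eqref{eq:telescope} shows that the expectation in
\eqref{eq:light} is at most $y/M+\sqrt{2y(Y+y/M)}$.

\paragraph{Step 5: choosing the scale.}
Adding the three contributions gives
\[
Y\le\frac{10}3\,ay+\frac73\,aM\sqrt{2y\,(Y+y/M)}+\frac{2y}M .
\]
Take $M=a^{-2/3}/2$ and write $Y=\xi a^{2/3}y$. Since $a\le1$, we get
$\xi\le\frac{22}3+\frac76\sqrt{2\xi+4}$. This inequality fails for all $\xi\ge14$,
which proves \eqref{eq:sep2}. \qed

\section{The proof of Theorem~\ref{thm:many}}\label{app:many}
We may assume that the factor in front of $U_k$ is positive, so that $\delta<1/3$.
We replace uniform seeds by friends one at a time. Let $\sigma_j$ be the expected
number of nodes reached by $j$ friends and $k-j$ uniform seeds, all independent.
Then $\sigma_0=U_k$ and $\sigma_k=F_k$. Put $\sigma^*=\max_j\sigma_j$.

Fix $0\le j<k$, let $\ell=k-j$, and let $B$ be the set reached by $j$ friends and
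$\ell-1$ uniform seeds. Let $u_j$ and $g_j$ be the expected numbers of further nodes
reached by one more uniform seed and by one more friend, respectively. Then
$\sigma_{j+1}-\sigma_j=g_j-u_j$.

\paragraph{Step 1: the residual network.}
Given the seeds, the event that $B$ equals a specified set depends only on the edges
that touch that set. Conditionally on the seeds and on $B$, the graph on
$V\setminus B$ therefore follows our model with the restricted rates. Denote its
parameters by $\mu'_v$, $c'_v$ and $f'_v$. If $\mu'_v=0$, then $c'_v=1$, and we set
$f'_v=1$. Proposition~\ref{prop:influence}, applied to the other nodes, gives
\[
\sum_{v\notin B}\frac{(c'_v)^2}{f'_v}\le(1+\delta)\sum_{v\notin B}c'_v .
\]
Moreover, $nu_j=\E\sum_{v\notin B}c'_v$ and
$ng_j\ge\E\sum_{v\notin B}\mu'_vf'_v/\mu_v$.

Put $b_v=\mu_v-\mu'_v=\sum_{u\in B}a_{uv}$. If $\mu_v\ge\tau$, then
\[
\frac{\mu'_vf'_v}{\mu_v}+\frac{(c'_v)^2}{f'_v}
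\ge2c'_v\sqrt{\frac{\mu'_v}{\mu_v}}
\ge2c'_v\,\frac{\mu'_v}{\mu_v}\ge2c'_v-\frac2\tau c'_vb_v .
\]
If $\mu_v<\tau\le1/2$, we use instead that $c'_v-1\le\mu'_vf'_v$, which follows by
summing the first part of \eqref{eq:cs} over the sources. The left side above is then
at least $2c'_v-2$. Summing over $v\notin B$ and taking expectations yields
\begin{equation}\label{eq:hybrid}
g_j\ge(1-\delta)u_j-\frac2\tau\Lambda_j-2\theta,
\qquad\text{where}\quad\Lambda_j=\frac1n\,\E\sum_{v\notin B}|C_v|\,b_v .
\end{equation}

\paragraph{Step 2: the boundary term.}
We bound $\Lambda_j$ by a decision-tree argument of O'Donnell and Servedio
\cite{OS07}. Multiply all rates in $G$ by $\lambda$, keeping the law of the seeds
fixed. If $w\notin B$, an added edge brings $w$ into $B$ exactly when it joins $C_w$
to $B$. Differentiating the Poisson probabilities therefore gives
\[
\frac{d}{d\lambda}\mathbb P_\lambda[w\in B]\Big|_{\lambda=1}
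=\E\Bigl[\II{w\notin B}\sum_{v\in C_w}b_v\Bigr].
\]
The sum of the right side over $w$ is $n\Lambda_j$.

To decide whether $w\in B$, explore $C_w$ from $w$. At each step, test the first
untested pair, in a fixed order, that has positive rate and joins a discovered node
to an undiscovered one. If the pair is adjacent in $G$, its second node is
discovered. Stop as soon as a seed has been discovered or no such pair remains. Let
$J_w$ be the number of discovered nodes other than $w$. The derivative at $\lambda=1$
of the log-likelihood of the exploration is
\[
L_w=\sum_{\{u,v\}\text{ tested}}\frac{a_{uv}}{p_{uv}}
\pa{\II{u,v\text{ adjacent}}-p_{uv}},
\]
so the derivative above equals $\EE{\II{w\in B}L_w}$. In the order of testing, the
summands are martingale differences. Their conditional variances are
$a_{uv}^2(1-p_{uv})/p_{uv}\le p_{uv}$, because $xe^{-x/2}\le1-e^{-x}$. Hence
$\E L_w^2\le\E J_w$.

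Given $G$, the order of discovery does not depend on the seeds. The event $J_w\ge i$
requires that $i<|C_w|$ and that the first $i$ nodes in this order are missed by the
$\ell-1$ uniform seeds. Thus
\[
\EE{J_w\mid G}\le\int_0^{|C_w|}\pa{1-\frac xn}^{\ell-1}dx
=\frac n\ell\pa{1-\Bigl(1-\frac{|C_w|}n\Bigr)^{\ell}},
\]
and so $\sum_w\E J_w\le nU_\ell/\ell\le n\sigma^*/\ell$. Also
$\sum_w\PP{w\in B}\le\sigma^*$. Two applications of the Cauchy--Schwarz inequality
give
\[
n\Lambda_j\le\sum_w\sqrt{\PP{w\in B}\,\E J_w}\le\sigma^*\sqrt{n/\ell},
\qquad\text{and hence}\qquad
\sum_{j<k}\Lambda_j\le2\sigma^*\sqrt{k/n}.
\]

\paragraph{Step 3: summing the replacements.}
In the experiment that defines $\sigma_j$, each of the $k-j$ uniform seeds reaches on
average $u_j$ nodes that no other seed reaches. Hence $(k-j)u_j\le\sigma_j$, and
likewise $(j+1)g_j\le\sigma_{j+1}$. If $u_j>g_j$, these inequalities give
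$g_j\le2\sigma^*/k$. Rearranging \eqref{eq:hybrid} then shows that
\[
(1-\delta)(u_j-g_j)\le\frac{2\delta\sigma^*}k+\frac2\tau\Lambda_j+2\theta .
\]
Since $1-\delta>2/3$,
\[
\sigma^*-F_k\le\sum_{j<k}(u_j-g_j)_+
\le3\delta\sigma^*+\frac6\tau\sqrt{\frac kn}\,\sigma^*+3\theta k .
\]
The theorem follows because $\sigma^*\ge U_k$. \qed

\section{The proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use two known results. First, for all $d\ge3$ and $R\ge1$, there is a finite
connected $d$-regular graph $H$ of girth greater than $2R$ \cite{ES63}. Second, for
every fixed $\lambda$, the component of a given node in the Erd\H os--R\'enyi graph
$G(m,1/m+\lambda m^{-4/3})$ has expected size $O(m^{1/3})$ \cite{JW18}.

Let $d=\lceil1/p\rceil+1$, and let $R$ be a large integer. For $1\le i\le R$, a node
$v$ of $H$ has $d(d-1)^{i-1}\ge p^{-i}$ nodes at distance $i$. Each of them belongs to
$C_v$ with probability at least $p^i$. Thus $c_v\ge R$ in every graph that contains
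$H$.

\paragraph{The first statement.}
Put $s=\lceil p^{-2/3}\rceil$ and $m=d+2s$. To each node $v$ of $H$, attach $s$ new
cliques of size $m$. Each clique is attached by a single edge from $v$ to one of its
nodes, called its gate. Nodes of $H$ now have degree $d+s$, gates have degree $m$, and
all other nodes have degree $m-1$.

For any graph, grouping the terms by edges gives
\begin{equation}\label{eq:edgesum}
n(F_1-U_1)=\sum_{\text{edges }\{u,v\}}(c_u-c_v)
\pa{\frac1{\deg v}-\frac1{\deg u}} .
\end{equation}
In our graph, only the edges at gates contribute. A gate $g$ attached to $v$ has
$c_g\le m+pc_v$. Since $s/m^2\le\frac1{d+s}-\frac1m\le\frac1m$, the edge $\{v,g\}$
contributes at most $1-(1-p)c_vs/m^2$. The other $m-1$ edges at $g$ contribute at
most $c_g/m\le1+pc_v/m$ in total. Therefore
\[
n(F_1-U_1)\le\sum_{v\in H}
\pa{2s-c_v\Bigl(\frac{(1-p)s^2}{m^2}-\frac{ps}m\Bigr)} .
\]
As $p\to0$, the coefficient of $c_v$ is $(1+o(1))p^{2/3}$. For small $p$, and $R$
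sufficiently large in terms of $p$, the right side is at most
$-\frac12p^{2/3}\sum_{v\in H}c_v$.

It remains to bound $U_1$. Let $\chi$ be the expected size of the component of a given
node in $G(m,p)$. For small $p$ we have $pm\le1+2p^{1/3}+4p\le1+3m^{-1/3}$, so
$\chi=O(p^{-1/3})$ by monotonicity. A node in a clique attached to $v$ reaches outside
the clique only if it is joined to the gate within the clique and the attaching edge
is present. The influences in this clique therefore sum to at most $m^2+p\chi c_v$.
Since $sp\chi=O(1)$, for $R\ge sm^2$ we get
\[
nU_1\le\sum_{v\in H}\bigl((1+sp\chi)c_v+sm^2\bigr)\le C_0\sum_{v\in H}c_v
\]
with an absolute constant $C_0$. This proves the claim with
$\varepsilon_0=1/(2C_0)$.

\paragraph{The second statement.}
Now let $m>d+1$ be arbitrary, and take the disjoint union of $m$ copies of $H$ and
$|H|$ cliques of size $m$. Let $\bar c\ge R$ be the average influence in $H$. Half of
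the nodes lie in copies of $H$, so $U_1\ge\bar c/2$. The nodes of maximum degree lie
in the cliques and have influence at most $m$. A node drawn in proportion to its
degree lies in a copy of $H$ with probability at most $d/m$, so its expected influence
is at most $d\bar c/m+m$. Both quantities are at most $\varepsilon U_1$ once
$m\ge4d/\varepsilon$ and $R\ge4m/\varepsilon$. \qed

\end{document}
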